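\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\opt}{\mathsf{opt}}

\title{A Short Proof that Polychromatic TSP is APX-Hard,\\ Even on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Polychromatic Traveling Salesman Problem} (PCTSP), points come in color classes of equal size, and a tour must run through the colors again and again in one cyclic order of its choice.
Schibler, Suri and Xue showed that Euclidean PCTSP is APX-hard in $\mathbb{R}^2$ when the number of colors is part of the input.
We give a short proof of their theorem by a reduction from Vertex Cover.
All of our points are collinear, so the theorem holds already in $\mathbb{R}^1$.
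\end{abstract}

\section{Introduction}

Geometry makes the Traveling Salesman Problem (TSP) easier.
The metric problem is APX-hard even with distances one and two~\cite{py93}, whereas the Euclidean problem has a PTAS in every fixed dimension~\cite{arora,mitchell} and is solved by sorting on a line.

Schibler, Suri and Xue~\cite{ssx} introduced a colored variant, \emph{polychromatic TSP} (PCTSP), that behaves differently.
Its input points are divided into $k$ color classes of equal size.
One must choose a cyclic order of the colors, together with a tour whose colors follow that order periodically, so that the tour is as short as possible.
Classes of size one give the ordinary TSP, and $k=2$ gives the Bipartite TSP~\cite{anily,chalasani}.
They gave a constant-factor approximation for metric PCTSP, which we do not revisit.
Most of their paper is spent on our subject, the theorem that Euclidean PCTSP is APX-hard in the plane~\cite[Theorem~2]{ssx}.

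Their proof, the only earlier one we know, starts from Max 2-SAT and stores a truth assignment in the color order.
Each clause becomes a planar gadget on nine locations, whose shortest traversals are determined by case analysis.
An auxiliary row of points penalizes orders that encode no assignment.
Charging arguments then deal with such orders and with tours that enter a gadget more than once.

\subsection{Main result}

We reprove the hardness theorem in a stronger form.

\begin{theorem}\label{thm:main}
Euclidean PCTSP, with the number of colors part of the input, is APX-hard for points on a line.
Hence in $\mathbb{R}^2$, and in $\mathbb{R}^d$ for every fixed $d\ge1$, it is APX-hard and has no PTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

The proof rests on one identity.
Given an edge-weighted graph $H$ on the colors, we place points on a line so that, for \emph{every} cyclic order $\sigma$, the shortest tour following $\sigma$ has length exactly
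\[
4w(H)-2w(H_\sigma).
\]
Here $w$ denotes total weight, and $H_\sigma$ is the set of edges of $H$ that join consecutive colors of $\sigma$.
The identity comes from counting how often a tour crosses each gap between points, and it is the only geometric step.
Since it covers all orders and all tours, none of them has to be excluded.
What remains is to choose $H$ so that maximizing $w(H_\sigma)$ finds a minimum vertex cover, and one 4-cycle per edge achieves this.

Several ingredients are borrowed.
From~\cite{ssx} we take the idea of storing the solution in the color order, and the observation, used there for the algorithm, that a tour matches consecutive color classes perfectly.
Our color classes are incidence vectors written along a line.
Such vectors were used to encode adjacency by Kou~\cite{kou} for consecutive block minimization and by Trevisan~\cite{trevisan} for TSP in high dimension.
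Matching points on a line in sorted order and then merging cycles by exchanging successors goes back to Gilmore and Gomory~\cite{gg}.
The 4-cycle is a variant of Karp's gadget for reducing Vertex Cover to Directed Hamiltonian Circuit~\cite{karp}, and a related gadget appears in work on square-free 2-matchings~\cite{bk}.
Our contribution is the placement on the line, under which merging the cycles costs nothing.

\paragraph{Organization.}
Section~\ref{sec:pre} fixes notation and states the one outside result that the proof needs.
Section~\ref{sec:hard} proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:pre}

An instance of Euclidean PCTSP has a class $P_a$ of points for each color $a$, and all classes have the same size.
As in the construction of~\cite{ssx}, different points may share a location; Remark~1 shows how to avoid this.
A \emph{step} of a cyclic order $\sigma$ of the colors is a pair $(a,b)$ in which $b$ immediately follows $a$.
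A \emph{$\sigma$-cycle} is a simple directed cycle on the points in which every edge goes from $P_a$ to $P_b$ for some step $(a,b)$.
It is a \emph{$\sigma$-tour} if it contains every point.
We write $\|T\|$ for the length of a tour $T$, and $\opt$ for the minimum of $\|T\|$ over all $\sigma$ and all $\sigma$-tours $T$.

For a simple graph $G$, let $\tau(G)$ be the minimum size of a vertex cover.
We use the following standard fact.

\begin{quote}
\emph{Minimum Vertex Cover is APX-hard on graphs of maximum degree at most three. In particular, it has no PTAS on these graphs unless $\mathrm{P}=\mathrm{NP}$}~\cite{ak}.
\end{quote}

Any constant degree bound would serve.
In that form the fact has the same sources as the hardness of Max 2-SAT, namely Papadimitriou and Yannakakis~\cite{py91} and the PCP theorem~\cite{almss}.

\section{APX-Hardness for Euclidean PCTSP on a line}\label{sec:hard}

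Let $G$ be a graph of maximum degree at most three.
We may assume that it has $m\ge2$ edges and no isolated vertices.
We first turn $G$ into a weighted graph $H$ whose vertices are the colors, and then turn $H$ into points.

\subsection{Edge gadget}

Fix a linear order of the edges of $G$.
For each edge $e=uv$, the graph $H$ has four colors $u_e^-,u_e^+,v_e^-,v_e^+$.
In this order they form a 4-cycle, the \emph{square} of $e$ (Figure~\ref{fig:square}).
The edges of $H$ are:
\begin{itemize}
\item the \emph{light sides} $u_e^-u_e^+$ and $v_e^-v_e^+$ of each square, of weight $1$;
\item the \emph{heavy sides} $u_e^+v_e^-$ and $v_e^+u_e^-$ of each square, of weight $2$;
\item a \emph{link} $v_e^+v_f^-$, of weight $1$, whenever $f$ is the next edge after $e$ among the edges at $v$.
\end{itemize}
The heavy sides form a perfect matching of the $4m$ colors, of total weight $4m$.
The other edges form disjoint paths $R_v$, one for each vertex $v$ of $G$.
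The path $R_v$ alternates between $\deg v$ light sides and $\deg v-1$ links, and its light sides are its only perfect matching.
Since $\sum_v\deg v=2m$, we have $w(H)\le8m$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[c/.style={circle,draw,inner sep=1.5pt}]
\node[c] (um) at (0,1.4) {$u_e^-$};
\node[c] (up) at (2.4,1.4) {$u_e^+$};
\node[c] (vm) at (0,0) {$v_e^-$};
\node[c] (vp) at (2.4,0) {$v_e^+$};
\draw (um)--(up) (vm)--(vp);
\draw[line width=2pt] (up)--(vm) (vp)--(um);
\draw[dashed] (-1.8,1.4)--(um) (up)--(4.2,1.4) (-1.8,0)--(vm) (vp)--(4.2,0);
\node at (-2.3,1.4) {$R_u$};
\node at (-2.3,0) {$R_v$};
\end{tikzpicture}
\caption{The square of $e=uv$, with its heavy sides in bold. The dashed links, where present, lead to earlier squares on the left and to later squares on the right.}
\label{fig:square}
\end{figure}

\begin{lemma}\label{lem:gadget}
\textup{(a)} For every vertex cover $C$ of $G$, some cyclic order $\sigma$ has $w(H_\sigma)\ge6m-|C|$.

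\textup{(b)} From any cyclic order $\sigma$, one can compute in polynomial time a vertex cover $C$ of $G$ with $w(H_\sigma)\le6m-|C|$.
\end{lemma}

\begin{proof}
(a) Let $L$ consist of all heavy sides, the links of $R_v$ for $v\in C$, and the light sides of $R_v$ for $v\notin C$.
Then $w(L)=4m+\sum_v\deg v-|C|=6m-|C|$.
Every color meets one heavy side and at most one other edge of $L$.

Suppose that $L$ contains a cycle $Z$, and let $e=uv$ be the first edge of $G$ whose square meets $Z$.
Then $Z$ uses a heavy side of this square, say $v_e^+u_e^-$.
It cannot use a link at $u_e^-$ or $v_e^-$, since these lead to earlier squares, so it continues through $u_e^+,v_e^-,v_e^+$.
Thus both light sides are in $L$, and $C$ fails to cover $e$, a contradiction.
So $L$ splits the colors into disjoint paths.
Listing these paths one after another gives a cyclic order $\sigma$ with $L\subseteq H_\sigma$.

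(b) Start with $L=H_\sigma$.
As $L$ is part of a single cycle through $4m>4$ colors,
\begin{equation}
\text{every color meets at most two edges of $L$, and $L$ contains no whole square.}\tag{$*$}
\end{equation}
In each square that has a heavy side outside $L$, put both heavy sides into $L$ and remove any light sides.
This adds weight at least $2$ and removes weight at most $2$.
It preserves $(*)$, because every color meets at most one link.

Now $L$ contains all heavy sides, so by $(*)$ its edges in each $R_v$ form a matching.
Let $C$ be the set of vertices $v$ for which this matching is not perfect.
If an edge of $G$ had neither end in $C$, its whole square would be in $L$.
Hence $C$ is a vertex cover, and $w(H_\sigma)\le w(L)\le4m+\sum_v\deg v-|C|=6m-|C|$.
\end{proof}

\subsection{Full construction}

This step works for any simple graph $H$ with at least three vertices, at least one edge, and positive integer weights.
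List its edges as $h_1,\dots,h_r$, and lay them end to end on the line by setting $x_0=0$ and $x_j=x_{j-1}+w(h_j)$.
The class $P_a$ consists of $r$ points $p_{a,1},\dots,p_{a,r}$, where
\[
p_{a,j}\ \text{ is located at }\
\begin{cases}
x_j&\text{if }a\in h_j,\\
x_{j-1}&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:line}
For every cyclic order $\sigma$, the shortest $\sigma$-tour has length $4w(H)-2w(H_\sigma)$.
\end{lemma}

\begin{proof}
Let $c_j$ be the number of steps of $\sigma$ that have exactly one color in $h_j$.
Then $c_j=2$ if $h_j\in H_\sigma$, and $c_j=4$ otherwise.
The claimed length is therefore $\sum_j c_jw(h_j)$.

\emph{Lower bound.}
No point lies in the open interval $I_j=(x_{j-1},x_j)$.
To the left of $I_j$, a color has $j-1$ points if it belongs to $h_j$, and $j$ points otherwise.
For each step $(a,b)$, the edges of a $\sigma$-tour from $P_a$ to $P_b$ form a perfect matching.
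If exactly one of $a,b$ is in $h_j$, the two classes have different numbers of points to the left of $I_j$, so an edge of this matching crosses $I_j$.
Thus the tour crosses $I_j$ at least $c_j$ times.
Summing over these disjoint intervals, its length is at least $\sum_j c_jw(h_j)$.

\emph{Upper bound.}
Let $Z_j$ be the $\sigma$-cycle through the $j$th points of all colors.
Its length is $c_jw(h_j)$.
For $j=1,\dots,r-1$ in turn, we merge $Z_{j+1}$ into the cycle already formed from $Z_1,\dots,Z_j$.
Since $h_j$ and $h_{j+1}$ are different edges, there is a color $a\in h_j\setminus h_{j+1}$.
Both $p_{a,j}$ and $p_{a,j+1}$ are located at $x_j$.
Exchanging their successors joins the two cycles into one.
As the two points have the same color and location, the result is a $\sigma$-cycle and the total length is unchanged.
We end with a $\sigma$-tour of length $\sum_j c_jw(h_j)$.
\end{proof}

The theorem follows by combining the two lemmas.

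\begin{proof}[Proof of Theorem~\ref{thm:main}]
From $G$ we build $H$ and then the points, in polynomial time.
There are $O(m^2)$ points, with integer coordinates in $[0,8m]$.
Put $\tau=\tau(G)$ and $B=4w(H)-12m\le20m$.
Lemmas~\ref{lem:gadget}(a) and~\ref{lem:line} give a tour of length at most $B+2\tau$.
Lemmas~\ref{lem:gadget}(b) and~\ref{lem:line}, applied to the color order of any tour $T$, give in polynomial time a vertex cover $C$ with $\|T\|\ge B+2|C|$.
Hence $\opt=B+2\tau$.
A vertex covers at most three edges, so $m\le3\tau$, and we obtain
\[
\opt\le62\,\tau
\qquad\text{and}\qquad
|C|-\tau\le\tfrac12\bigl(\|T\|-\opt\bigr).
\]
These are the two conditions for an L-reduction~\cite{py91}.
Explicitly, a tour of length at most $(1+\epsilon)\opt$ yields a vertex cover of size at most $(1+31\epsilon)\tau$.
So PCTSP on a line is APX-hard and has no PTAS unless $\mathrm{P}=\mathrm{NP}$.
Taking the line to be a coordinate axis gives the same in $\mathbb{R}^d$.
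\end{proof}

\paragraph{Remark 1 (distinct locations).}
Number the points $1,\dots,N$ and move the $i$th to the right by $i/(2N^2)$.
All locations become distinct, and the length of each tour changes by less than $1/2$.
Writing primes for the new lengths, we get $\opt'\le63\tau$ and $2(|C|-\tau)\le\|T\|'-\opt'+1$.
Since $|C|-\tau$ is either $0$ or at least $1$, this implies $|C|-\tau\le\|T\|'-\opt'$.
Thus Theorem~\ref{thm:main} also holds when the points must be distinct.

\paragraph{Remark 2 (an explicit factor).}
If one is willing to quote a hardness result for TSP, then Lemma~\ref{lem:line} alone rules out a PTAS.
Karpinski and Schmied~\cite{ks} proved that TSP with distances one and two is NP-hard to approximate within any factor below $673/672$, even when the pairs at distance one form a graph $H$ of maximum degree at most three.
Give this $H$ unit weights, and say it has $k$ vertices and $r\le3k/2$ edges.
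A cyclic order $\sigma$ has TSP cost $\ell(\sigma)=2k-|H_\sigma|\ge k$, so the shortest $\sigma$-tour of our points has length $4r-4k+2\ell(\sigma)\le4\ell(\sigma)$.
The color order of a $(1+\epsilon)$-approximate tour is therefore a $(1+2\epsilon)$-approximate TSP solution.
Hence PCTSP on a line is NP-hard to approximate within any factor below $1345/1344$.

\section{Conclusion}

Euclidean PCTSP is APX-hard already in one dimension.
On our instances the best tour for a given color order is explicit, so all of the difficulty lies in choosing the order.
Like the reduction of Schibler, Suri and Xue, ours uses an unbounded number of colors.
It does not address their question of whether a PTAS exists when that number is constant.

\end{document}
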